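# EXACT OFF-POLICY PREFERENCE OPTIMIZATION BEYOND REVERSE KL: HOW MANY NEXT ACTIONS ARE NEEDED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multi-step preference optimization, every $f$-divergence other than reverse KL puts an expectation over unlogged next actions inside the implicit reward. Existing corrections reduce the variance of this inner term, but they do not show that the regularized optimum can be learned. We determine how much sampling it takes. First, we give an exactly unbiased loss for every smooth $f$-divergence. It needs one extra action per logged state on average, drawn from the frozen reference before training. Under coverage it attains suboptimality $O(\log|\Pi|/n)$ from $n$ comparisons, with no explicit dependence on the horizon or the number of actions. Second, we prove that no fixed number of draws per state suffices for any algorithm. With $k$ draws, the minimax error has a floor given by the best rational approximation of the exponential function of degree $k-1$. The floor is $\Theta(\delta^{4k-2})$ for policies within $\delta$ of the reference, and the $1/n$ rate becomes attainable at $k=(\frac14+o(1))\log n/\log\log n$. Third, we show that our loss uses the optimal order of draws in total. Both the impossibility and the exact loss extend to non-separable regularizers such as the Rényi divergence.

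## 1 INTRODUCTION

Can a regularizer other than reverse KL be trained exactly from logged preferences? For a single decision it can, because the normalizing term cancels between the two responses (Rafailov et al., 2023; Wang et al., 2024). Over several steps, the responses visit different states and the cancellation fails. Anonymous (2026) identifies what remains, an *inner term* that averages over the actions at each visited state. That work shows that reverse KL is the only separable regularizer for which this term is constant. For the others it proposes a *canonical correction* that lowers the variance near the reference, and it leaves non-separable regularizers open.

Lower variance does not ensure the right limit. The logged action need not be a sample from any known policy. Even an unbiased estimate of the inner term gives a biased loss after passing through the Bradley–Terry sigmoid. In fact, the canonical score agrees with the DPO score through second order, so it discards the leading term that distinguishes the chosen divergence from reverse KL (Remark 1).

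We therefore ask how many unlogged actions an arbitrary algorithm must examine to learn the regularized optimum. This matters whenever summing over all actions is too expensive, as when an action is a whole reasoning step. Our contributions are the following.

1. **An exact loss.** The exponential preference loss factorizes over states, and a Poisson number of reference draws estimates each factor without bias. Every smooth $f$-divergence can then be learned at the same rate as reverse KL, without sampling from the policy being trained (Theorem 1).
2. **The floor under a fixed budget.** With $k$ draws per state, no algorithm is consistent for any other $f$-divergence. At a fixed horizon, our upper and lower bounds on the floor match up to a factor independent of $k$ (Theorem 2).
3. **The total budget.** With $m$ draws in all, suboptimality of order $\log|\Pi|/m$ is unavoidable, however many comparisons are available (Theorem 3). The exact loss attains it.
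4. **Non-separable divergences.** Among regular divergences, reverse KL is the only one that is learnable from a fixed budget at every regularization weight. The Rényi divergence is not learnable from any fixed budget, but it has an exact loss with a random one (Theorem 4).

## 2 NOTATION AND BACKGROUND

**Notation.** States are prefixes that begin with a random prompt $x$. Transitions are deterministic, action sets are finite, and a trajectory $\tau$ has $H\ge2$ actions. The reference $p=\pi_{\rm ref}$ has full support, and $u_\pi(s,a)=\pi(a|s)/p(a|s)$. The generator $f\in C^2(0,\infty)$ satisfies $f(1)=0$ and $f''>0$. The $\beta$-optimal policy $\pi^*$ maximizes
$$J(\pi)=\mathbb E_\pi\sum_{h=1}^H\big[r(s_h,a_h)-\beta D_f(\pi;s_h)\big],\qquad D_f(\pi;s)=\mathbb E_{a\sim p(\cdot|s)}f(u_\pi(s,a)).$$
We are given a finite class $\Pi\ni\pi^*$ whose ratios lie in $U=[u_-,u_+]$, where $0<u_-<1<u_+$.

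**The implicit reward.** Define
$$\varphi(u)=\beta\big[uf'(u)-f(u)-f'(1)-f''(1)(u-1)\big],\qquad I_\pi(s)=\mathbb E_{a\sim p(\cdot|s)}\varphi(u_\pi(s,a)).$$
Up to a constant, $I_\pi$ is $\beta$ times the inner term of Anonymous (2026), and the centering in $\varphi$ is that paper's canonical one. Put
$$A_\pi(s,a)=\beta\big[f'(u_\pi(s,a))-f'(1)\big]-I_\pi(s),\qquad G_\pi(\tau)=\sum_hA_\pi(s_h,a_h).$$
Let $\mathrm{Br}_s(\pi',\pi)=\mathbb E_p[f(u_{\pi'})-f(u_\pi)-f'(u_\pi)(u_{\pi'}-u_\pi)]\ge0$ be the Bregman divergence at $s$. The following facts are standard (Geist et al., 2019; Anonymous, 2026).

**Lemma 1.** *Every full-support $\pi$ is $\beta$-optimal for the reward $A_\pi$. Conversely, the return of $\tau$ under $r$ is $V^*(x)+G_{\pi^*}(\tau)$, where $V^*$ is the optimal regularized value. For full-support $\pi,\pi'$,*
$$\mathbb E_{\pi'}[G_{\pi'}-G_\pi]=\beta\,\mathbb E_{\pi'}\sum_h\mathrm{Br}_{s_h}(\pi',\pi),\tag{1}$$
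*and for $\pi=\pi^*$ this equals $J(\pi^*)-J(\pi')$.*

**Preference data.** We observe $n$ independent tuples $(x,\tau,\tau',y)$. The pair has an unknown logging law $\mu(\cdot,\cdot|x)$. The label $y\in\{\pm1\}$ follows the Bradley–Terry model on returns. By Lemma 1, $\mathbb P(y=1)=1/(1+e^{-\Delta_{\pi^*}})$, where $\Delta_\pi=G_\pi(\tau)-G_\pi(\tau')$.

Let $S$ be the set of states on exactly one of the two trajectories, so that $|S|\le2(H-1)$. Set $e_s=1$ on $\tau$ and $e_s=-1$ on $\tau'$. Then
$$\Delta_\pi=D_\pi-\sum_{s\in S}e_sI_\pi(s),\qquad D_\pi=\beta\sum_h\big[f'(u_\pi(s_h,a_h))-f'(u_\pi(s'_h,a'_h))\big].$$
Only $D_\pi$ can be computed from the logged actions. We write $d_\pi=\Delta_\pi-\Delta_{\pi^*}$ for the margin error and $\|d_\pi\|$ for its $L^2$ norm under the data.

Some results use the following conditions, for all $\pi,\pi'\in\Pi$.

- **(B1)** $|\Delta_\pi|\le R$ on logged pairs.
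- **(B2)** $\sum_h\chi^2(\pi(\cdot|s_h)\,\|\,p(\cdot|s_h))\le V$ on logged trajectories.
- **(B3)** $C^{-1}\le\mu(\tau,\tau'|x)/(\pi(\tau|x)\pi'(\tau'|x))\le C$.

**Probes.** An *instance* consists of the prompts, the reference, an indexed class $\Pi$, the reward and $\mu$. A learner knows $f,\beta,U$ and the names of all states and actions. For each logged action it sees the probability under $p$ and under every member of $\Pi$.

A *probe* at $s$ reveals the same probabilities for one more action. That action may be chosen by name, drawn from $p(\cdot|s)$, or drawn from any member of $\Pi$. Probes may be adaptive and computation is unrestricted. The learner outputs the index of a policy $\hat\pi\in\Pi$. A *$k$-probe learner* makes at most $k$ probes at a state for each logged pair that visits it, and at most $k$ at each unvisited state.

**The width of a divergence.** Let $B$ be the length of the interval
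$$\{\mathbb E_\nu\varphi:\ \nu\text{ is a law on }U\text{ with mean }1\}.$$
This interval contains every possible inner term. By compactness and Carathéodory's theorem, finitely supported laws attain its endpoints.

If $B=0$, two-point laws show that $\varphi$ is affine. Since $\varphi(1)=\varphi'(1)=0$, it then vanishes, which says that $uf''(u)$ is constant. Thus $B=0$ exactly when $D_f$ is a multiple of reverse KL on $U$.

Table 1: The centered integrand, and the width for $U=[1-\delta,1+\delta]$.

| Divergence | $\varphi(u)/\beta$ | $\lim_{\delta\to0}B/(\beta\delta^2)$ |
|---|---|---|
| Reverse KL | $0$ | $0$ |
| Forward KL | $\log u-(u-1)$ | $1/2$ |
| $\alpha$-divergence | $(u^\alpha-1)/\alpha-(u-1)$ | $\lvert\alpha-1\rvert/2$ |
| Jensen–Shannon | $\frac12\log\frac{u+1}2-\frac14(u-1)$ | $1/16$ |
| Pearson $\chi^2$ | $(u-1)^2$ | $1$ |
| Squared Hellinger | $-\frac12(\sqrt u-1)^2$ | $1/8$ |

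**Remark 1.** Let $f\in C^4$, $\kappa=f''(1)$ and $U=[1-\delta,1+\delta]$. The canonical generator satisfies $(f^{\rm can})'(1)=\kappa$, and Anonymous (2026, Appendix C.3) trains with the per-token score $\beta f^{\rm can}(u)/u$. Taylor expansion gives
$$\beta f^{\rm can}(u)/u=\beta\kappa\log u+O(\delta^3),$$
$$A_\pi=\beta\kappa\log u+\tfrac\beta2\big(\kappa+f'''(1)\big)\big[(u-1)^2-\mathbb E_p(u-1)^2\big]+O(\delta^3).$$
The middle term is the leading difference between $f$ and reverse KL, and the canonical score omits all of it.

## 3 THE COST OF NEXT-ACTION SAMPLING

We first give the exact loss (Sec. 3.1). We then study a fixed budget per state (Sec. 3.2), the total budget (Sec. 3.3), and non-separable divergences (Sec. 3.4). Proofs are in Appendix B.

Our learners use the minimax median-of-means rule of Lecué & Lerasle (2020). Each labeled pair supplies statistics $X_{\pi,\pi'}=-X_{\pi',\pi}$. Fix $\zeta\le1/2$, let $n_g$ be the least odd integer above $8\log(|\Pi|/\zeta)$, and assume $n\ge n_g$. Split the data into $n_g$ groups of size $\lfloor n/n_g\rfloor$, and let $\mathrm{MOM}$ denote the median of the group means. The rule is
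$$\hat\pi\in\arg\min_{\pi\in\Pi}\max_{\pi'\in\Pi}\mathrm{MOM}(X_{\pi,\pi'}).\tag{2}$$
We write $\epsilon_n=\log(|\Pi|/\zeta)/n$.

### 3.1 An exact loss for every $f$-divergence

Fix $\rho>0$, for example $\rho=1$. For each logged pair and each $s\in S$, independently draw $N_s\sim\mathrm{Poisson}(\rho)$ actions $a_{s,1},\dots,a_{s,N_s}$ from $p(\cdot|s)$. Define
$$\ell_\pi=e^{-yD_\pi/2}\prod_{s\in S}\prod_{i=1}^{N_s}\Big(1+\frac{y\,e_s\,\varphi(u_\pi(s,a_{s,i}))}{2\rho}\Big).\tag{3}$$
The draws do not depend on $\pi$, so they can be stored with the data and reused in every update. For reverse KL the product is $1$, and Eq. 3 is DPO with the exponential loss (Tang et al., 2024).

**Theorem 1.**

(i) (Exactness.) *For every logging law, $\mathbb E[\ell_\pi\mid x,\tau,\tau',y]=e^{-y\Delta_\pi/2}$ and*
$$\mathbb E\ell_\pi-\mathbb E\ell_{\pi^*}=\mathbb E\,\frac{\cosh(d_\pi/2)-1}{\cosh(\Delta_{\pi^*}/2)}.$$
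*Hence $\pi$ minimizes the expected loss if and only if $\|d_\pi\|=0$.*

(ii) (Rate.) *Assume (B1)–(B3), and use Eq. 2 with $X_{\pi,\pi'}=\ell_\pi-\ell_{\pi'}$. With probability at least $1-\zeta$,*
$$J(\pi^*)-J(\hat\pi)\le K\,\frac{\log(|\Pi|/\zeta)}n,$$
*where $K$ depends only on $f,\beta,U,\rho,R,V,C$.*

The sampling noise is thus controlled by the total drift $V$, whatever the number of steps.

### 3.2 The error floor under a fixed budget

The Poisson counts have a small mean but no upper bound. We now show that this is unavoidable. For a continuous $g:[0,1]\to\mathbb R$, define
$$\mathcal E_j(g)=\inf_{P,Q}\ \max_{0\le t\le1}\Big|\log\frac{P(t)}{Q(t)}-g(t)\Big|,$$
where $P,Q$ range over polynomials of degree at most $j$ that are positive on $[0,1]$. We write $\mathcal E_j(B)$ when $g(t)=Bt$.

**Lemma 2.** *If $e^g$ is not a rational function, then $\mathcal E_j(g)>0$ for all $j$. Let $\eta_0=0$ and $\eta_j=B^2e^{B/4}/(128j)$. If $\eta_j\le1/10$, then for some $|\theta|\le3\eta_j$,*
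$$\mathcal E_j(B)=(1+\theta)\,\frac{2\,(j!)^2}{(2j)!\,(2j+1)!}\Big(\frac B4\Big)^{2j+1}.\tag{4}$$

Eq. 4 is a relative-error form of the asymptotics proved by Braess (1984), using a construction of Newman (1979). We include a proof because our algorithm uses the approximating polynomial.

**Theorem 2.** *Let $B>0$ and $k\ge1$.*

(i) (Lower bound.) *For every $n$ and every $k$-probe learner, there is an instance with $|\Pi|=2$, satisfying (B1) with $R=(H-1)B$, on which with probability at least $1/3$,*
$$\|d_{\hat\pi}\|\ge\tfrac12\sqrt{H-1}\;\mathcal E_{k-1}(B).$$

(ii) (Upper bound.) *Suppose $H\eta_{k-1}\le1/10$ and $H\mathcal E_{k-1}(B)\le1/4$. There is a $k$-probe learner, using only draws from $p$, such that under (B1), with probability at least $1-\zeta$,*
$$\|d_{\hat\pi}\|\le72\,e^{R/4}(H-1)\,\mathcal E_{k-1}(B)+K\epsilon_n^{1/4}.$$
*If (B3) also holds, then $J(\pi^*)-J(\hat\pi)\le K(\mathcal E_{k-1}(B)^2+\epsilon_n)$. Here $K$ depends only on $f,\beta,U,H,R$ and, in the second bound, $C$.*

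(iii) (Coverage does not remove the floor.) *For every $n$ and every $k$-probe learner, there is an instance with $|\Pi|=2$ on which with probability at least $1/3$,*
$$J(\pi^*)-J(\hat\pi)\ge c\,\min\{1,(H-1)\mathcal E_{k+2}(B)\}^2.$$
*Here $c>0$ depends only on $f,\beta,U$. The instance satisfies (B1)–(B3) with constants depending only on $f,\beta,U,H$.*

The hypotheses of (ii) hold for all large $k$. They also hold for every $k$ once $U$ is short enough.

Rational functions appear for the following reason. With $j$ draws, a learner can estimate without bias any polynomial of degree $j$ in the inner term. It can apply one polynomial to wins and another to losses, and only their ratio has to match the Bradley–Terry odds. One further draw measures how the two policies under comparison differ. The lower bound shows that no other use of the probes does better by more than a factor independent of $k$.

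**Corollary 1.** *Fix $f,\beta,H$ and $|\Pi|\ge2$.*

(a) *Let $f\in C^3$ with $f''(1)+f'''(1)\ne0$, and let $U=[1-\delta,1+\delta]$. For fixed $k$, the minimax margin error as $n\to\infty$ is $\Theta(\delta^{4k-2})$ as $\delta\to0$.*

(b) *Fix $U$ with $B>0$. Consider instances satisfying (B1)–(B3) with sufficiently large fixed constants, and let $k\sim c\log n/\log\log n$. At constant confidence, the minimax suboptimality is $n^{-4c+o(1)}$ if $0<c<1/4$, and $O(1/n)$ if $c>1/4$.*

Part (a) follows from Theorem 2(i)–(ii), Eq. 4 and $B\sim\frac\beta2|f''(1)+f'''(1)|\delta^2$. Part (b) follows from Theorem 2(ii)–(iii), because Eq. 4 gives $\log\mathcal E_k(B)=-(2+o(1))k\log k$.

The floor is always positive, but it falls quickly. For $B=1$ and $k=1,2,3,4$, the values of $\mathcal E_{k-1}(B)$ are about $0.5$, $2.6\cdot10^{-3}$, $2.7\cdot10^{-6}$ and $1.2\cdot10^{-9}$.

### 3.3 The total budget

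A learner might try to measure the inner term accurately on a few pairs and use those measurements to correct the rest. This cannot improve the rate.

**Theorem 3.** *Let $B>0$ and $1\le L\le m$. For every $n$ and every learner that makes at most $m$ probes in total, there is an instance with $|\Pi|=2^L$ on which*
$$\mathbb E[J(\pi^*)-J(\hat\pi)]\ge c\,L/m.$$
*The instance satisfies (B1)–(B3). Its constants and $c>0$ depend only on $f,\beta,U$.*

Conversely, apply Theorem 1 with $\rho=1$ to $\min\{n,\lfloor m/(4H)\rfloor\}$ pairs. This uses more than $m$ probes only with probability $e^{-\Omega(m)}$, and gives suboptimality $O((1/n+H/m)\log(|\Pi|/\zeta))$. At a fixed horizon, $\Theta(n)$ probes are therefore necessary and sufficient for the $1/n$ rate. Reverse KL needs none.

### 3.4 Non-separable divergences

Let $\Omega(\pi;p)$ be defined for full-support pairs on every finite action set. In place of $A_\pi$ we now use
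$$A=\beta\big(\Omega+\partial_{\mathbf 1_a-\pi}\Omega\big),$$
where the derivative is taken in $\pi$, toward the point mass at $a$. For $\Omega=D_f$ this is the earlier definition. Let $\nu$ be the law of the ratio under $p$. We call $\Omega$ *regular* if:

- it is $C^1$ in $(\pi,p)$, strictly convex in $\pi$, and zero at $\pi=p$;
- it depends only on $\nu$;
- $A=A(u_a;\nu)$ depends only on $u_a$ and $\nu$, and is continuous along mixtures of laws whose supports contain $u_a$.

The $f$-divergences above are regular. So is the Rényi divergence $\frac1{\alpha-1}\log\mathbb E_pu^\alpha$ for $0<\alpha<1$.

Call $(\Omega,\beta)$ *$k$-learnable* if, for $H=2$ and every $U$, some $k$-probe learner has suboptimality tending to zero in probability as $n\to\infty$. We require this uniformly over instances in which the two members of $\Pi$ differ only in their first action, and the logged first actions have probabilities bounded below by any given positive constant. This is a weak requirement, so its failure is a strong conclusion.

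**Theorem 4.**

(i) (Fixed budgets.) *Let $\Omega$ be regular and not a multiple of reverse KL. Then $(\Omega,\beta)$ is not $0$-learnable for any $\beta>0$. For all $\beta$ outside at most one arithmetic progression, it is not $k$-learnable for any $k$. For $f$-divergences and Rényi divergences, no $\beta$ is exceptional.*

(ii) (Random budgets.) *Let $\Omega=F(\mathbb E_p\psi(u))$ be regular, with $\psi\in C^1$ and with $F\in C^3$ near $\psi(U)$. This includes the Rényi divergence. Then $A_\pi$ and $e^{-y\Delta_\pi/2}$ have unbiased estimators of bounded variance that use a bounded expected number of draws from $p$ per logged step. For every logging law, Eq. 2 gives $\|d_{\hat\pi}\|\le K\epsilon_n^{1/4}$ with probability at least $1-\zeta$. The bounds depend only on $\Omega,\beta,U,H$.*

Anonymous (2026, Appendix B.6) conjectures that no non-separable divergence avoids next-action sampling. Part (i) proves an operational form of this conjecture for regular divergences, against all algorithms, and extends it to every fixed budget. Part (ii) answers that paper's question of whether a divergence such as Rényi's admits a tractable unbiased estimator.

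## 4 CONCLUSION

Regularizers other than reverse KL can be trained exactly off-policy, at the same statistical rate, from one stored reference draw per state on average. They cannot be trained exactly from a bounded number of draws, and rational approximation of the exponential determines the remaining error.

Our guarantees are statistical. They assume deterministic transitions, bounded ratios and a realizable finite class, and we have not tested the loss on language models. The lower bounds count probes, so they do not apply when the whole action set can be summed. The horizon dependence in Theorem 2(i)–(ii), $\sqrt H$ against $H$, is not settled.

## REFERENCES

Anonymous. Variance-reduced off-policy preference optimization via regularizer correction. Under review for ICLR 2027, 2026.

J. M. Bernardo. Expected information as expected utility. *Annals of Statistics*, 7, 1979.

A. Beskos, O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 68, 2006.

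J. H. Blanchet, P. W. Glynn, and Y. Pei. Unbiased multilevel Monte Carlo: Stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929, 2019.

D. Braess. On the conjecture of Meinardus on rational approximation of $e^x$, II. *Journal of Approximation Theory*, 40, 1984.

H. Cao, Y. Yuan, and T. Xie. Anatomy of off-policy policy gradient: Importance sampling, KL regularization, and baselines. arXiv:2610.25725, 2026.

J. Friedman, T. Hastie, and R. Tibshirani. Additive logistic regression: A statistical view of boosting. *Annals of Statistics*, 28, 2000.

M. Geist, B. Scherrer, and O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.

L. He and S. P. Kasiviswanathan. Debiasing conditional stochastic optimization. arXiv:2304.10613, 2023.

Y. Hu, S. Zhang, X. Chen, and N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. arXiv:2002.10790, 2020.

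Y. Huang and C. Y. Wang. Consistent functional methods for logistic regression with errors in covariates. *JASA*, 96, 2001.

G. Lecué and M. Lerasle. Robust machine learning by median-of-means: Theory and practice. *Annals of Statistics*, 48, 2020.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

M. Mohri, J. Schneider, and Y. Zhong. Generalized distributional alignment games for unbiased answer-level fine-tuning. arXiv:2605.02435, 2026.

D. J. Newman. Rational approximation to $e^x$. *Journal of Approximation Theory*, 27, 1979.

R. Rafailov, A. Sharma, E. Mitchell, S. Ermon, C. D. Manning, and C. Finn. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.

L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 18, 1989.

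Y. Tang et al. Generalized preference optimization: A unified approach to offline alignment. *ICML*, 2024.

C. Wang, Y. Jiang, C. Yang, H. Liu, and Y. Chen. Beyond reverse KL: Generalizing direct preference optimization with diverse divergence constraints. *ICLR*, 2024.

D. Wu, C. Shi, J. Yang, and C. Shen. $f$-divergence regularized RLHF: Two tales of sampling and unified analyses. *ICML*, 2026.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 2016.

J. Yao, R. Wang, H. Bai, and T. Zhang. Future-KL regularized GRPO: Process-level credit assignment from $f$-divergence regularization. arXiv:2601.10201, 2026.

Y. Zhang. On KL-regularized policy optimization. arXiv:2610.08963, 2026.

## A RELATED WORK

**Regularizers in preference optimization.** Wang et al. (2024) and Wu et al. (2026) treat general $f$-divergences in the bandit setting, where no inner term arises. Yao et al. (2026) derive the on-policy gradient for token-wise $f$-divergences. Cao et al. (2026) characterize consistent off-policy gradients with and without KL regularization. The closest work is Anonymous (2026), which poses the inner-term problem. To our knowledge, neither a rate for recovering $\pi^*$ from sampled inner terms nor a lower bound against all algorithms was known.

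**Auxiliary draws in post-training.** Zhang (2026) uses independent action draws to obtain unbiased gradients of a squared loss, with scalar rewards and KL regularization. Mohri et al. (2026) use polynomial estimators and minimax polynomial approximation to control the bias of answer-level rewards. Our setting differs in its binary labels and logistic link, which lead to rational approximation.

**Nested expectations and measurement error.** Our objective is a conditional stochastic optimization problem (Hu et al., 2020). General debiasing methods include extrapolation (He & Kasiviswanathan, 2023) and randomized multilevel Monte Carlo (Blanchet et al., 2019). Theorem 4(ii) is an application of the latter. Stefanski (1989) shows that Gaussian covariate noise admits no exact correction of the logistic score, and Huang & Wang (2001) reweight that score into exponentials. Eq. 3 combines the exponential loss (Friedman et al., 2000) with the Poisson estimator (Beskos et al., 2006).

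**Moment matching.** The duality between polynomial approximation and indistinguishable priors is classical (Lepski et al., 1999; Wu & Yang, 2016). We match two families of moments, one for each label, and choose a logging law under which the likelihood factorizes over states.

## B PROOFS FOR SECS. 2 AND 3

### B.1 Proof of Lemma 1 and two tools

*Proof of Lemma 1.* Since $\mathbb E_pu_\pi=1$, we have $A_\pi=\beta f'(u_\pi)-\beta\mathbb E_p[u_\pi f'(u_\pi)-f(u_\pi)]$. Therefore
$$\mathbb E_{a\sim\pi'}A_\pi(s,a)-\beta D_f(\pi';s)=-\beta\,\mathrm{Br}_s(\pi',\pi).$$
The right side is nonpositive and vanishes at $\pi'=\pi$. This gives the first claim and Eq. 1.

The policy $\pi^*$ is interior, so first-order optimality makes $Q^*(s,a)-A_{\pi^*}(s,a)$ constant in $a$. Averaging under $\pi^*$ shows that the constant is $V^*(s)$. Thus $r(s,a)=A_{\pi^*}(s,a)+V^*(s)-V^*(s')$, where $s'$ is the successor of $(s,a)$. Summing along $\tau$ gives the formula for the return, and hence $J(\pi')=J(\pi^*)+\mathbb E_{\pi'}[G_{\pi^*}-G_{\pi'}]$. ∎

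The same proof applies to any regular $\Omega$, with its own Bregman divergence.

**Lemma 3 (Coverage).** *Under (B3) there is $K=K(f,\beta,U,C)$ such that every $\pi\in\Pi$ satisfies*
$$J(\pi^*)-J(\pi)+\mathbb E\sum_{s\in S}\mathbb E_{p(\cdot|s)}(u_\pi-u_{\pi^*})^2\le K\|d_\pi\|^2.$$

*Proof.* Put $Z=G_{\pi^*}-G_\pi$, $\Gamma=\mathbb E_{\pi^*}Z-\mathbb E_\pi Z$ and $T=\mathbb E_{\pi^*}\sum_h\mathbb E_{p(\cdot|s_h)}(u_\pi-u_{\pi^*})^2$. Applying Eq. 1 in both directions gives
$$\Gamma\ge J(\pi^*)-J(\pi)+\tfrac\beta2(\min_Uf'')\,T.$$
Let $P_1$ and $P_2$ be the laws of $(x,\tau,\tau')$ under $\pi^*\otimes\pi^*$ and $\pi\otimes\pi^*$. Since $d_\pi=Z(\tau')-Z(\tau)$, we have $\Gamma=\sum d_\pi(P_2-P_1)$. By Cauchy–Schwarz and (B3),
$$\Gamma^2\le\sum d_\pi^2(\sqrt{P_1}+\sqrt{P_2})^2\cdot\sum(\sqrt{P_1}-\sqrt{P_2})^2\le4C\|d_\pi\|^2\,\mathrm{KL}(P_1\|P_2).$$
The chain rule and $\mathrm{KL}\le\chi^2$ at each state give $\mathrm{KL}(P_1\|P_2)\le T/u_-$. Hence $\Gamma\le8C\|d_\pi\|^2/(\beta u_-\min_Uf'')$. Finally, (B3) bounds the sum over $S$ in the statement by $2CT$. ∎

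**Lemma 4 (Selection).** *Suppose that every $\pi\in\Pi$ satisfies $\mathbb EX_{\pi,\pi^*}\ge r_\pi-a$ and $\mathbb EX_{\pi,\pi^*}^2\le K_1r_\pi+K_0$, where $r_\pi,a\ge0$. Then with probability at least $1-\zeta$, Eq. 2 gives*
$$r_{\hat\pi}\le4a+O\big(K_1\epsilon_n+\sqrt{K_0\epsilon_n}\big).$$

*Proof.* Let $n'$ be the group size and put $a'=a+2K_1/n'+2\sqrt{K_0/n'}$. By Chebyshev's inequality, with probability at least $3/4$ a group mean of $X_{\pi,\pi^*}$ is at least
$$r_\pi-a-2\sqrt{(K_1r_\pi+K_0)/n'}\ge r_\pi/2-a'.$$
By Hoeffding's inequality, the median violates this bound with probability at most $e^{-n_g/8}\le\zeta/|\Pi|$. Suppose the bound holds for all $\pi$. Antisymmetry gives $\max_{\pi'}\mathrm{MOM}(X_{\pi^*,\pi'})\le a'$. By the choice of $\hat\pi$,
$$r_{\hat\pi}/2-a'\le\mathrm{MOM}(X_{\hat\pi,\pi^*})\le a'.\qquad∎$$

### B.2 Proof of Theorem 1 (the exact loss)

**Step 1: The mean.** If $N\sim\mathrm{Poisson}(\rho)$ and the $Y_i$ are bounded, i.i.d. and independent of $N$, then
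$$\mathbb E\prod_{i\le N}(1+Y_i)=e^{\rho\mathbb EY_1}.\tag{5}$$
Applying this at each $s\in S$ shows that $\ell_\pi$ has conditional mean $e^{-y\Delta_\pi/2}$. The label has law
$$\mathbb P(y\mid x,\tau,\tau')=\frac{e^{y\Delta_{\pi^*}/2}}{2\cosh(\Delta_{\pi^*}/2)}.\tag{6}$$
Averaging over $y$ gives $\cosh(d_\pi/2)/\cosh(\Delta_{\pi^*}/2)$, which proves (i). Under (B1), the excess loss is at least $r_\pi:=\|d_\pi\|^2/(8\cosh(R/2))$.

**Step 2: The second moment.** Condition on the labeled pair and write $\ell_\pi=e^{-y\Delta_\pi/2}M_\pi$. Regard
$$\xi_\pi=\big(\varphi(u_\pi(s,\cdot))/(2\sqrt\rho)\big)_{s\in S}$$
as a vector in $\bigoplus_{s\in S}L^2(p(\cdot|s))$. By (B2), $|\xi_\pi|^2\le v:=\mathrm{Lip}(\varphi|_U)^2V/(2\rho)$. Eq. 5 gives $\mathbb EM_\pi M_{\pi'}=e^{\langle\xi_\pi,\xi_{\pi'}\rangle}$. With $\xi=\xi_\pi$ and $\xi'=\xi_{\pi^*}$, it follows that
$$\mathbb E(M_\pi-M_{\pi^*})^2=\big(e^{|\xi|^2/2}-e^{|\xi'|^2/2}\big)^2+2e^{(|\xi|^2+|\xi'|^2)/2}\big(1-e^{-|\xi-\xi'|^2/2}\big)\le(1+v)e^v|\xi-\xi'|^2.$$
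Now write $\ell_\pi-\ell_{\pi^*}=(e^{-y\Delta_\pi/2}-e^{-y\Delta_{\pi^*}/2})M_\pi+e^{-y\Delta_{\pi^*}/2}(M_\pi-M_{\pi^*})$. Its conditional second moment is at most
$$2e^{R+v}\big[d_\pi^2/4+(1+v)|\xi-\xi'|^2\big].$$

**Step 3: The rate.** By Lemma 3 and the Lipschitz bound on $\varphi$, the expectation of the last display is at most $K_1r_\pi$, where $K_1$ depends only on the parameters listed in (ii). Lemma 4 with $a=K_0=0$ gives $\|d_{\hat\pi}\|^2\le K\epsilon_n$. Lemma 3 converts this into the bound on suboptimality. ∎

### B.3 Proof of Lemma 2 (rational approximation)

**Step 1: Positivity.** Suppose $\mathcal E_j(g)=0$. Take a minimizing sequence with $\max_{[0,1]}Q=1$. Both polynomials stay bounded, so a subsequence converges to $P,Q$ with $Q\not\equiv0$ and $P=e^gQ$. Then $e^g$ is rational.

**Step 2: The Padé approximant.** Let $r=B/4$ and $\eta=\eta_j$. The polynomial
$$P(z)=\sum_{i\le j}\binom ji\frac{(2j-i)!}{(2j)!}z^i$$
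has the classical Padé property $P(z)/P(-z)=e^z+O(z^{2j+1})$. Its $i$-th coefficient, for $i\le j$, is $\frac{2^{-i}}{i!}\prod_{l<i}(1-\frac l{2j-l})$. For $j\ge1$, every coefficient, including the zero coefficients with $i>j$, therefore lies between $1-\frac{i(i-1)}{2j}$ and $1$ times that of $e^{z/2}$. Summing, $w(z)=P(z)e^{-z/2}$ satisfies $|w(z)-1|\le r^2e^r/(8j)=\eta$ for $|z|\le r$.

Put $N(z)=P(z)P(-z)=w(z)w(-z)$. On this disc,
$$(1-\eta)^2\le|N|\le(1+\eta)^2,\qquad|1/N-1|\le3\eta.$$
These bounds also hold for $j=0$, where $N=1$.

Let $E(z)=\log(P(z)/P(-z))-z$, with $E(0)=0$. Then $NE'$ is a polynomial of degree $2j$ that vanishes to order $2j$ at zero. Its leading coefficient is $(-1)^{j+1}(j!/(2j)!)^2$. Integrating $E'$ along a ray gives
$$E(z)=(-1)^{j+1}c_jz^{2j+1}(1+\theta(z)),\qquad c_j=\frac{(j!)^2}{(2j)!\,(2j+1)!},\qquad|\theta(z)|\le3\eta.$$

**Step 3: Newman's polynomial.** The identity $\tilde P(z+r^2/z)=P(z)P(r^2/z)$ defines a real polynomial of degree $j$. For $|z|=r$, the point $t=z+\bar z$ ranges over $[-B/2,B/2]$. There $\tilde P(t)=|P(z)|^2>0$, and
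$$\log\frac{\tilde P(t)}{\tilde P(-t)}-t=2\,\mathrm{Re}\,E(z).$$
The error is at most $(1+3\eta)2c_jr^{2j+1}$. After an affine change of variable and a rescaling of the numerator, this is the upper bound in Eq. 4.

At the $2j+2$ points $z=re^{i\pi l/(2j+1)}$, $0\le l\le2j+1$, the error alternates in sign and has modulus at least $(1-3\eta)2c_jr^{2j+1}$. If positive polynomials $P_1,Q_1$ of degree at most $j$ had a smaller error, then $\tilde P(t)Q_1(t)-\tilde P(-t)P_1(t)$ would change sign $2j+1$ times. Its degree is at most $2j$, so this is impossible. ∎

**Properties used below.** For $|t|\le B/2$ we have shown
$$\Big|\log\frac{\tilde P(t)}{\tilde P(-t)}-t\Big|\le2\mathcal E_j(B),\qquad(1-\eta)^2\le\sqrt{\tilde P(t)\tilde P(-t)}\le(1+\eta)^2.\tag{7}$$
For complex $t$, the two solutions of $z+r^2/z=t$ have moduli summing to at most $|t|+2r$. Since $|P(z)|\le e^{|z|/2}$, we get $|\tilde P(t)|\le e^{r+|t|/2}$. Write $\tilde P(t)=\sum_i\tilde p_it^i$. Cauchy's estimate on the circle of radius $2b$ gives
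$$\sum_i|\tilde p_i|b^i\le2e^{r+b}\qquad\text{for all }b>0.\tag{8}$$

### B.4 Proof of Theorem 2(ii) (the fixed-budget learner)

**Step 1: The statistic.** Let $j=k-1$, and let $t_0$ be the midpoint of the interval of possible inner terms. At each $s\in S$ draw $a_{s,0},\dots,a_{s,j}$ independently from $p(\cdot|s)$. For a pair $\pi,\pi'$, abbreviate $\varphi_\pi^{s,i}=\varphi(u_\pi(s,a_{s,i}))$, and let a bar denote the average of a quantity over $\pi$ and $\pi'$. Define
$$\hat d=D_\pi-D_{\pi'}-\sum_{s\in S}e_s(\varphi_\pi^{s,0}-\varphi_{\pi'}^{s,0}),$$
$$\hat W=\exp\Big(-\frac y2\Big(\bar D-t_0\sum_{s\in S}e_s\Big)\Big)\prod_{s\in S}\ \sum_{i=0}^j\tilde p_i\prod_{l=1}^iye_s(\bar\varphi^{s,l}-t_0).$$
The statistic $X_{\pi,\pi'}=-y\,\hat d\,\hat W$ is antisymmetric. We use it in Eq. 2.

**Step 2: Its mean.** Take $\pi'=\pi^*$ and condition on the labeled pair. Then $\hat d$ and $\hat W$ are independent, and $\mathbb E\hat d=d_\pi$. The factor of $\hat W$ at $s$ has mean $\tilde P(ye_st_s)$, where $t_s=\bar I(s)-t_0\in[-B/2,B/2]$. By Eq. 7,
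$$\mathbb E\hat W=W\exp\big(-y(\bar\Delta+\mathrm{err})/2\big),\qquad W=\prod_{s\in S}\sqrt{\tilde P(t_s)\tilde P(-t_s)}.$$
Neither $W$ nor $\mathrm{err}$ depends on $y$. The hypotheses give $1/2\le W\le3/2$ and
$$|\mathrm{err}|\le\lambda:=4(H-1)\mathcal E_j(B)\le1.$$
Since $\bar\Delta=\Delta_{\pi^*}+d_\pi/2$, averaging over $y$ with Eq. 6 yields
$$\mathbb E[X_{\pi,\pi^*}\mid x,\tau,\tau']=\frac{W\,d_\pi\sinh(d_\pi/4+\mathrm{err}/2)}{\cosh(\Delta_{\pi^*}/2)}.$$
If $|d_\pi|\ge4\lambda$, this is at least $d_\pi^2/(16\cosh(R/2))$. Otherwise it is at least $-6\lambda\sinh(\lambda/2)\ge-4\lambda^2$, while $d_\pi^2/16\le\lambda^2$. Hence
$$\mathbb EX_{\pi,\pi^*}\ge r_\pi-5\lambda^2,\qquad r_\pi:=\|d_\pi\|^2/(16\cosh(R/2)).$$

**Step 3: Its second moment.** By Eq. 8, $|\hat W|$ is bounded independently of $k$. So is $|\hat d|$. Lemma 4 with $K_1=0$ gives
$$\|d_{\hat\pi}\|^2\le320\cosh(R/2)\lambda^2+K\sqrt{\epsilon_n},$$
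which implies the first bound.

Under (B3), independence across states and Lemma 3 give
$$\mathbb E\hat d^2\le\|d_\pi\|^2+\mathbb E\sum_{s\in S}\mathbb E_p\big(\varphi(u_\pi)-\varphi(u_{\pi^*})\big)^2\le K\|d_\pi\|^2.$$
Lemma 4 now applies with $K_0=0$, and Lemma 3 gives the second bound. ∎

### B.5 The lower-bound construction

**Lemma 5 (Duality).** *If $0<\varepsilon_1\le\mathcal E_j(g)$, there are probability measures $w_+,w_-$ on $[0,1]$ such that every polynomial $P$ of degree at most $j$ satisfies*
$$\int P\,dw_+=\int P\,dw_-,\qquad\int Pe^{g+\varepsilon_1}\,dw_+=\int Pe^{g-\varepsilon_1}\,dw_-.\tag{9}$$

*Proof.* Eq. 9 says that the convex hulls of the two curves $t\mapsto(t^i,\ t^ie^{g(t)\pm\varepsilon_1})_{0\le i\le j}$ meet. Both hulls are compact, so otherwise a hyperplane separates them strictly. One coordinate is the constant $1$, which absorbs the offset of the hyperplane. We obtain polynomials $P,Q$ of degree at most $j$ with
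$$Qe^{g-\varepsilon_1}<P<Qe^{g+\varepsilon_1}\qquad\text{on }[0,1].$$
This forces $Q>0$ and $P>0$. Hence $\mathcal E_j(g)<\varepsilon_1$, a contradiction. ∎

We also use the immediate bound
$$|\mathcal E_j(g)-\mathcal E_j(g')|\le\tfrac12\big(\max(g-g')-\min(g-g')\big).\tag{10}$$

**The tree.** Fix finitely supported laws $\nu_0,\nu_1$ on $U$ with mean one, a number $\gamma\in(0,1)$, and an integer $M$. The root has two actions, left and right, each of reference probability $1/2$. At every other state, the actions form a *fixed part* of reference mass $\gamma$ and $M$ *blocks* of mass $(1-\gamma)/M$ each.

On the fixed part all policies agree, their ratio has law $\nu_0$, and one action is *marked*. Each block has a *kind*, which determines the reference probabilities and ratios of its actions. For each kind and each policy, the ratio has law $\nu_0$ or $\nu_1$ on the block. By splitting atoms, we let all kinds use the same action names.

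Both laws have mean one, so every policy gives each block its reference mass. Any probe can therefore be simulated by reading the kind of at most one block, chosen without knowledge of the unread kinds.

**The random instance.** There are two policies $\pi_\pm$. Under the hypothesis $\vartheta\in\{\pm1\}$, the reward is $A_{\pi_\vartheta}$, so $\pi^*=\pi_\vartheta$. Each non-root state has an independent hidden parameter $\xi_s$, whose law depends on $\vartheta$. Given $\xi_s$, the kinds at $s$ are i.i.d. Let $\omega$ collect all these variables, and let $W_\vartheta$ be its law.

Let $q$ be either $p$ or the *marked policy*, which is uniform at the root and then takes marked actions. Draw $(\omega,\tau^w,\tau^l)$ from the law proportional to
$$W_\vartheta(d\omega)\,q(\tau^w)\,q(\tau^l)\,\exp G_{\pi_\vartheta}(\tau^w).\tag{11}$$
Present the two trajectories in random order, with $\tau^w$ labeled as the winner. Given $\omega$, the label follows the Bradley–Terry model exactly, and the logging law is
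$$\mu(\tau,\tau')\propto q(\tau)q(\tau')\big(e^{G_{\pi_\vartheta}(\tau)}+e^{G_{\pi_\vartheta}(\tau')}\big).$$
For $q=p$, conditions (B1)–(B3) hold with constants depending only on $f,\beta,U,H$. The instance has $N$ equally likely prompts, each with an independent $\omega$ drawn from its marginal in Eq. 11.

**The ideal model.** In each application below, trajectories in the support of $q$ satisfy
$$G_{\pi_\vartheta}(\tau)=G^0(\tau)+\sum_{h\ge2}\hat g_{\vartheta,s_h}.$$
The term $G^0$ does not depend on $\vartheta$. It is determined by $\tau$ and the kinds of the blocks containing its actions. The term $\hat g_{\vartheta,s}$ is a continuous function of the empirical frequencies of the kinds at $s$. Let $g_{\vartheta,s}(\xi_s)$ be the same function of their probabilities.

The *ideal model* replaces $\hat g$ by $g$ in Eq. 11. It draws one labeled pair for each of the $N$ prompts and shows all of them to the learner.

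Under $W_\vartheta\otimes q\otimes q$, whether a trajectory visits $s$ is independent of the variables at $s$. The two exponential weights are bounded above and below, so by the law of large numbers they differ by $o(1)$ in $L^1$ as $M\to\infty$. The $n$ sampled prompts are distinct except with probability at most $n^2/N$. Taking $N$ large and then $M$ large, we can thus simulate any learner in the ideal model with arbitrarily small error in total variation.

**Lemma 6 (Indistinguishability).** *For a list $\mathbf k$ of kinds, let $\mathsf L(\mathbf k|\xi)$ be its probability given $\xi$. Suppose that for every non-root state and every list of length at most $j$, both*
$$\mathbb E_{W_\vartheta}\mathsf L(\mathbf k|\xi_s)\qquad\text{and}\qquad\mathbb E_{W_\vartheta}\big[\mathsf L(\mathbf k|\xi_s)\,e^{g_{\vartheta,s}(\xi_s)}\big]\tag{12}$$
*do not depend on $\vartheta$. Consider a learner that reads at most $j$ blocks per state, counting those that contain logged actions. In the ideal model, its transcript has the same law under both hypotheses.*

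*Proof.* Condition on the learner's randomness, including that used to choose blocks. A given transcript occurs exactly when the labeled pairs and the kinds read in it take the stated values. On this event, $q(\tau^w)$, $q(\tau^l)$ and $G^0(\tau^w)$ are constants that do not depend on $\vartheta$.

The remaining unnormalized integral factorizes over states. A state on a winning trajectory contributes the second expression in Eq. 12, and any other state contributes the first. The unnormalized probabilities therefore agree under the two hypotheses. Summing over transcripts shows that the normalizing constants agree as well. ∎

Under a uniform $\vartheta$, such a learner errs with probability $1/2$ in the ideal model. By averaging, it errs with probability at least $1/3$ on some actual instance. This remains true if we first discard a set of instances of small probability.

### B.6 Proof of Theorem 2(iii) and (i)

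Let $\nu_0$ maximize $\mathbb E_\nu\varphi$ and let $\nu_1$ minimize it. Put $B'=(1-\gamma)B$. If $\pi$ has ratio law $\nu_1$ on a fraction $\hat t$ of the blocks at $s$, then
$$A_\pi(s,a)=\beta[f'(u_\pi(s,a))-f'(1)]-\mathbb E_{\nu_0}\varphi+B'\hat t.$$
By Eq. 10, we may choose $\gamma$ so small that $\mathcal E_j(B')\ge\frac34\mathcal E_j(B)$ for $j\in\{k-1,k+2\}$.

**Step 1: Part (iii).** Take $q=p$ and $g(t)=B't$. There are two kinds, and on kind $i\in\{0,1\}$ both policies have the same ratios, with law $\nu_i$. The hidden parameter $\xi_s=t_s$ is the probability of kind $1$.

The policies differ only at the root, where $\pi_\vartheta$ has ratios $(1+\vartheta\delta_0,\,1-\vartheta\delta_0)$. The left and right advantages are $a_0\pm\vartheta\varepsilon/2$, where $a_0$ does not depend on $\vartheta$ and
$$\varepsilon=\beta[f'(1+\delta_0)-f'(1-\delta_0)].$$
Let $\varepsilon_{\max}>0$ be the largest value allowed by $U$. Choose $\delta_0$ so that $\varepsilon=\min\{\varepsilon_{\max},\,2(H-1)\mathcal E_{k+2}(B')\}$, and put $\varepsilon_1=\varepsilon/(2(H-1))$.

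Take $w_\pm$ from Lemma 5 with $j=k+2$. Let $b_s=1$ below the left action and $b_s=-1$ below the right action, and draw $t_s\sim w_{\vartheta b_s}$. Distributing the root term $\pm\vartheta\varepsilon/2$ over the $H-1$ later states gives
$$g_{\vartheta,s}(t)=g(t)+\vartheta b_s\varepsilon_1.$$
Each $\mathsf L(\mathbf k|t)$ is a polynomial of degree at most $k+2$, so Eq. 9 verifies the hypothesis of Lemma 6. A $k$-probe learner reads at most $k+2$ blocks per state, including the logged ones. It therefore errs with probability at least $1/3$ on some instance.

By Eq. 1, the suboptimality of the wrong policy is $\beta$ times the Bregman divergence at the root. This equals
$$\delta_0\varepsilon\ge\varepsilon^2/(2\beta\max_Uf''),\tag{13}$$
which proves (iii).

**Step 2: The instance for part (i).** Let $q$ be the marked policy, and let both policies equal $p$ at the root. There are four kinds $(i,i')\in\{0,1\}^2$. On kind $(i,i')$, the ratios of $(\pi_+,\pi_-)$ have joint law $\nu_i\otimes\nu_{i'}$. Put
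$$\varepsilon_1=\tfrac12\mathcal E_{k-1}(B'),\qquad\lambda=2\varepsilon_1/B'\le\tfrac12,\qquad g(t)=(1-\lambda)B't.$$
By Eq. 10, $\mathcal E_{k-1}(g)\ge2\varepsilon_1-\lambda B'/2=\varepsilon_1$. Take $w_\pm$ from Lemma 5 with degree $k-1$.

The hidden parameter is $\xi_s=(t_s,b_s)$, where $b_s$ is a uniform sign and $t_s\sim w_{\vartheta b_s}$. Kind $(1,1)$ has probability $(1-\lambda)t_s$, and kind $(0,0)$ has probability $(1-\lambda)(1-t_s)$. The remaining probability $\lambda$ goes to $(1,0)$ if $b_s=1$, and to $(0,1)$ if $b_s=-1$.

The policy $\pi_\vartheta$ then has law $\nu_1$ on a block with probability $(1-\lambda)t_s+\lambda(1+\vartheta b_s)/2$. After absorbing a constant into $G^0$,
$$g_{\vartheta,s}(t,b)=g(t)+\vartheta b\,\varepsilon_1.$$

**Step 3: The moments match.** Consider a list of at most $k$ kinds.

If it contains only $(0,0)$ and $(1,1)$, its likelihood does not depend on $b$. The substitution $b\mapsto\vartheta b$ then removes $\vartheta$ from both expressions in Eq. 12.

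Otherwise, for each fixed $b$, its likelihood is a polynomial in $t$ of degree at most $k-1$. Eq. 9 then applies to each value of $b$ separately.

Logged actions lie in no block, so Lemma 6 covers every $k$-probe learner.

**Step 4: The margins differ.** In the ideal model, Eq. 9 with $P=1$ shows that the signs $b_s$ remain independent and uniform given the pair. The two first actions differ with probability $1/2$. In that case $|S|=2(H-1)$, and
$$\Delta_{\pi_+}-\Delta_{\pi_-}=2\varepsilon_1\sum_{s\in S}e_sb_s+o(1)$$
in probability as $M\to\infty$. The mean square of this difference therefore tends to
$$4(H-1)\varepsilon_1^2\ge\tfrac9{16}(H-1)\mathcal E_{k-1}(B)^2.$$
All margins are bounded by $(H-1)B$, so the same limit holds under Eq. 11. By Chebyshev's inequality over the $N$ independent prompts, all but an arbitrarily small fraction of instances satisfy $\|\Delta_{\pi_+}-\Delta_{\pi_-}\|\ge\frac12\sqrt{H-1}\,\mathcal E_{k-1}(B)$. Discarding the others proves (i). ∎

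### B.7 Proof of Theorem 3 (the total budget)

It suffices to take $H=2$, since longer horizons can be padded with forced moves. Use Step 1 of Appendix B.6 with $\gamma=1/2$ and the following priors. Constants depend only on $f,\beta,U$.

**Step 1: Nearby priors with matching moments.** Let $\varepsilon_0=\mathcal E_2(B')>0$. Take $w_\pm$ from Lemma 5 with degree $2$ and shift $\varepsilon_0$. For $0<\lambda\le1/2$, put
$$w^\lambda_\pm=\tfrac{1\pm\lambda}2w_++\tfrac{1\mp\lambda}2w_-.$$
For a quadratic $P$, let $m(P)$ be the common value in the second identity of Eq. 9. Then
$$\int Pe^g\,dw_\pm^\lambda=m(P)(\cosh\varepsilon_0\mp\lambda\sinh\varepsilon_0).$$
Thus $w_\pm^\lambda$ satisfy Eq. 9 with $j=2$ and $\varepsilon_1=\operatorname{artanh}(\lambda\tanh\varepsilon_0)=\Theta(\lambda)$. We use these priors and the root gap $\varepsilon=2\varepsilon_1$, which is at most $\varepsilon_{\max}$ for small $\lambda$.

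**Step 2: The information in one prompt.** In the ideal model, call the labeled pair of a prompt, together with the kinds of its logged blocks, its *record*. By Lemma 6, the record has the same law under both signs.

The log-ratio of the two priors is $O(\lambda)$, and so is the difference between the exponents in Eq. 11. The normalizing constants agree. Given the record, the two conditional laws of $\omega$ therefore have log-ratio $O(\lambda)$ everywhere. Their KL divergence is $O(\lambda^2)$.

**Step 3: Assouad's argument.** Split the prompts into $L$ equal groups with signs $\vartheta_1,\dots,\vartheta_L$. This defines $2^L$ policies. Give the learner all records, and reveal the whole of $\omega$ at a prompt as soon as that prompt is probed.

Let $m_l$ be the number of prompts probed in group $l$, so that $\sum_lm_l\le m$. Prompts are independent given the records. By the chain rule, the KL divergence from the transcript law under $\vartheta$ to the law with $\vartheta_l$ flipped is $O(\lambda^2)\,\mathbb E_\vartheta m_l$. By the inequalities of Pinsker and Jensen, the total variation distance, averaged over $\vartheta$ and $l$, is $O(\lambda\sqrt{m/L})$.

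Choose $\lambda=c\sqrt{L/m}$ with $c$ small enough that this average is at most $1/4$. The expected fraction of wrong signs is then at least $3/8$ in the ideal model, and at least $1/3$ on some actual instance. By Eq. 13, the expected suboptimality on that instance is $\Omega(\lambda^2)=\Omega(L/m)$. ∎

### B.8 Proof of Theorem 4 (non-separable divergences)

**Step 1: The advantage depends on $\nu$.** This is the classical locality property of the logarithmic score (Bernardo, 1979). We give the short argument in our notation.

Suppose that $A(v;\nu)=\beta a(v)$ for all $\nu$. Averaging under $\pi$ gives $\Omega=\mathbb E_pF_0(u)$, where $F_0(u)=ua(u)$. For $v<1<w$, consider two actions with ratios $v$ and $w$. Their reference masses are smooth functions of $(v,w)$ and $\Omega$ is $C^1$, so $F_0$ is $C^1$ away from $1$.

With $p$ fixed, move mass from the second action to the first. The derivative of $\Omega$ is $F_0'(v)-F_0'(w)$. By the definition of $A$, it is also $a(v)-a(w)$. Hence $va'(v)=wa'(w)$ for all $v<1<w$. Since $a$ is continuous and $a(1)=0$, it is a multiple of $\log$. So $\Omega$ is a multiple of reverse KL.

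For any other $\Omega$, there are laws $\nu_0,\nu_1$ sharing an atom $v$ with $A(v;\nu_0)\ne A(v;\nu_1)$. After swapping them if necessary, the continuous function
$$g(t)=A\big(v;\,(1-t/2)\nu_0+(t/2)\nu_1\big),\qquad0\le t\le1,$$
is nonconstant. Write $g=\beta g_1$.

**Step 2: Positivity of $\mathcal E_k(g)$.** We have $\mathcal E_0(g)>0$ for every $\beta$. By Lemma 2, $\mathcal E_k(g)>0$ for all $k$ unless $e^{\beta g_1}$ is rational.

Suppose $e^{\beta_0g_1}$ is rational for some $\beta_0>0$. Being nonconstant, it has a complex zero or pole of some order $l\ne0$. If $e^{\beta g_1}$ is also rational, its logarithmic derivative has residue $l\beta/\beta_0$ at that point. This residue must be an integer, so $\beta\in(\beta_0/|l|)\mathbb Z$.

For an $f$-divergence, $g$ is affine and nonconstant, so $e^g$ is never rational. For the Rényi divergence,
$$g_1=\frac\alpha{\alpha-1}\Big(\frac{v^{\alpha-1}}{m(t)}-1\Big)+\frac{\log m(t)}{\alpha-1},$$
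where $m(t)=\mathbb Eu^\alpha$ is affine and nonconstant. Then $g'$ has a double pole. The logarithmic derivative of a rational function has only simple poles, so again $e^g$ is never rational.

**Step 3: Part (i).** Suppose $\mathcal E_k(g)>0$. Use Step 1 of Appendix B.6 with $H=2$, $\gamma=1/2$, this $g$, and degree $j=k$. Let $U$ contain the supports of $\nu_0$ and $\nu_1$. Let $q$ be the marked policy, with a marked action of ratio $v$, whose advantage is $g(\hat t)$.

By regularity, flipping $\vartheta$ swaps the two root advantages. Their gap $\varepsilon$ is positive for $\delta_0>0$ and tends to zero with $\delta_0$. Fix $\delta_0$ with $\varepsilon_1=\varepsilon/2\le\mathcal E_k(g)$. Each logged trajectory takes each first action with probability at least $1/4$.

By Lemma 6, for every $n$ and every $k$-probe learner, some instance makes the learner err with probability at least $1/3$. The cost of an error is $\beta$ times the Bregman divergence at the root. This is positive by strict convexity and does not depend on $n$.

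**Step 4: Part (ii).** Here
$$A_\pi(s,a)=\beta\big[F(m_1)+F'(m_1)\big(\psi'(u_\pi(s,a))-m_2\big)\big],$$
where $(m_1,m_2)$ is the mean under $p(\cdot|s)$ of the bounded vector $Y=(\psi(u_\pi),\,u_\pi\psi'(u_\pi))$. Each of $A_\pi$ and $e^{\pm A_\pi/2}$ is therefore a function $\Phi(\mathbb EY)$, where $\Phi$ and its first two derivatives are uniformly bounded on the convex hull of the range of $Y$.

We use the randomized multilevel estimator (Blanchet et al., 2019). Draw a level $l\ge1$ with probability $q_l\propto2^{-3l/2}$, and then draw $2^l$ actions from $p(\cdot|s)$. Let $\bar Y$ be the mean of $Y$ over all of them, and $\bar Y',\bar Y''$ the means over the two halves. Set
$$\hat\Phi=\Phi(Y_1)+\frac{\Phi(\bar Y)-\frac12\Phi(\bar Y')-\frac12\Phi(\bar Y'')}{q_l}.$$
The numerator is $O(|\bar Y'-\bar Y''|^2)$, so its second moment is $O(4^{-l})$. The variance is bounded because $\sum_l4^{-l}/q_l<\infty$. The expected number of draws is $\sum_l2^lq_l<\infty$. The means of the numerators telescope, which gives $\mathbb E\hat\Phi=\Phi(\mathbb EY)$.

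Multiplying independent estimators over the $2H$ logged steps gives a loss with conditional mean $e^{-y\Delta_\pi/2}$ and bounded second moment. The margins are bounded in terms of $\Omega,\beta,U,H$. Step 1 of Appendix B.2 and Lemma 4 with $a=K_1=0$ now give $\|d_{\hat\pi}\|^2\le K\sqrt{\epsilon_n}$. ∎
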